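\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{An Elementary Proof that AKKT-Regularity is a Constraint
Qualification for Continuous-Time Nonlinear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asymptotic Karush-Kuhn-Tucker (AKKT) conditions hold at every local
optimal solution of a continuous-time programming problem, whereas the
exact KKT conditions may fail. Moreira, do Monte and de Oliveira showed
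that a property of the constraints, AKKT-regularity, makes local optimal
solutions KKT, and that it is the weakest property under which AKKT
implies KKT. Their proof rests on the necessity of the AKKT conditions,
which had been obtained from Ekeland's variational principle and a
nonsmooth maximum principle. We give a short and self-contained proof
under the same hypotheses. It minimizes one smooth penalty function over a
ball of $\R^n$ at each instant of time. The resulting multipliers are
explicit, complementarity is exact, and the gradient of the Lagrangian
tends to zero strongly in $L^1$.
\end{abstract}

\section{Introduction}

Continuous-time programming began with Bellman's study of bottleneck
processes \cite{Bellman}. For nonlinear problems, optimality conditions of
Karush-Kuhn-Tucker (KKT) type were obtained by Reiland \cite{Reiland} and
Zalmai \cite{Zalmai}, and later, with both equality and inequality
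constraints, by do Monte and de Oliveira \cite{MO}. Each of these KKT
theorems requires a constraint qualification.

Sequential optimality conditions need no such requirement. In finite
dimensions, the approximate or asymptotic KKT (AKKT) conditions were
studied by Andreani, Haeser and Mart\'inez \cite{AHM}, and the weakest
constraint qualification under which they imply the KKT conditions was
identified in \cite{AMRS}. There are counterparts in Banach spaces
\cite{BKMW} and in optimal control \cite{Control}. For continuous-time
programming, the AKKT conditions are due to do Monte, Moreira and de
Oliveira \cite{AKKT}. The same authors introduced the corresponding notion
of AKKT-regularity in \cite{CQ}. Their main result is that a local optimal
solution at which AKKT-regularity holds is a KKT solution
\cite[Theorem 3.1]{CQ}. They complement it by showing that
AKKT-regularity holds exactly when AKKT implies KKT for every objective
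\cite[Theorem 3.2]{CQ}.

The difficulty in the main result is to construct an AKKT sequence, with
multipliers in $L^\infty$, at a local optimal solution. In \cite{CQ} this
step is quoted from \cite[Theorem 3.3]{AKKT}, whose proof is the only one
known to us. That proof applies Ekeland's variational principle on a space
of trajectories and rewrites the perturbed problems as nonsmooth optimal
control problems. It then invokes a weak maximum principle, shows by
subdifferential calculus that the cost multiplier stays away from zero,
recovers the other multipliers by the max rule and measurable selection,
and removes a normal cone term with the Dunford-Pettis theorem.

In this paper we replace that construction by a one-page argument. Its
tools are compactness in $\R^n$, Fermat's rule, dominated convergence and
the measurable choice of a minimizer, which we also prove. Two classical
ideas are used. One is that a minimizer of an integral under pointwise
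constraints minimizes the integrand almost everywhere; see Rockafellar and
Wets \cite[Theorem 14.60]{RW}. The other is the penalty proof of the
multiplier rule, as in McShane \cite{McShane}, which gives the
finite-dimensional AKKT conditions in \cite{AHM}. Combined directly, they
may give minimizers on the boundary of the localizing ball and multipliers
outside $L^\infty$. Our contribution is a choice of penalty function that
prevents both: the proximal term is weighted by the Lipschitz modulus of
the objective, and the square $s^2$ of the constraint violation is
replaced by $\log(1+s^2)$. The latter is the Cauchy loss of robust
statistics, where it is likewise used for its bounded derivative.

Section \ref{Prelim} contains the definitions and the selection lemma.
The AKKT sequence is constructed in Section \ref{Penalty}. In Section
\ref{Regularity} we deduce both theorems of \cite{CQ} mentioned above, and
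the last section has some closing comments. No result of \cite{AKKT} or
\cite{CQ} is assumed.

\section{Preliminaries}\label{Prelim}

We keep the setting of \cite{CQ}. Given functions $\phi$, $h$ and $g$ on
$\R^n\times[0,T]$ with values in $\R$, $\R^p$ and $\R^m$, respectively,
the problem is
\[
\begin{array}{ll}
\text{minimize} & P(x)=\displaystyle\int_0^T\phi(x(t),t)\dif t\\[2mm]
\text{subject to} & h(x(t),t)=0,\quad g(x(t),t)\le 0
   \quad\text{a.e. } t\in[0,T],\\
& x\in L^\infty([0,T];\R^n).
\end{array}
\tag{CTP}
\]
Its feasible set is $\Omega$, and its Lagrangian is
\[
L(x,u,v,t)=\phi(x,t)+u\cdot h(x,t)+v\cdot g(x,t).
\]
Vector norms are Euclidean, measurable means Lebesgue measurable, and
$\rightharpoonup$ denotes weak convergence in $L^1$. We put
$J=\{1,\dots,m\}$ and $g_j^{\pm}=\max\{\pm g_j,0\}$ for $j\in J$.

Fix $\bar x\in\Omega$, and let $B_r(t)$ and $\bar B_r(t)$ be the open and
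closed balls of radius $r$ about $\bar x(t)$.

\begin{definition}\label{DefLocal}
We call $\bar x$ a \emph{local optimal solution} if, for some $\delta>0$,
we have $P(\bar x)\le P(x)$ whenever $x\in\Omega$ and
$x(t)\in B_\delta(t)$ a.e.
\end{definition}

The hypotheses at $\bar x$ are the following, for a radius $r>0$ that
remains fixed throughout.
\begin{itemize}
\item[(H1)] The function $\phi$ is continuously differentiable in $x$ for
a.e.\ $t$ and measurable in $t$ for each $x$, and
$\phi(\bar x(\cdot),\cdot)$ is integrable. There is an integrable
function $c_\phi$ such that, for a.e.\ $t$ and all $x,y\in\bar B_r(t)$,
\[
|\phi(x,t)-\phi(y,t)|\le c_\phi(t)\|x-y\|,\qquad
\|\nabla_x\phi(x,t)\|\le c_\phi(t).
\]
\item[(H2)] The same holds for $(h,g)$, with an integrable function
$c_{h,g}$.
\end{itemize}
In \cite{CQ} the two bounds are given by separate integrable functions;
taking their maximum gives the equivalent form above. After setting
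$\phi,h,g,\bar x,c_\phi,c_{h,g}$ equal to zero for $t$ in a null set, we
may suppose that (H1), (H2) and the constraints on $\bar x$ hold for
every $t$.

Next we recall the exact and the asymptotic optimality conditions.

\begin{definition}
We call $\bar x$ a \emph{KKT solution} if there is
$(u,v)\in L^\infty([0,T];\R^p\times\R^m)$ such that, for a.e.\ $t$ and all
$j\in J$,
\[
\nabla_xL(\bar x(t),u(t),v(t),t)=0,\qquad v_j(t)\ge0,\qquad
v_j(t)g_j(\bar x(t),t)=0.
\]
\end{definition}

\begin{definition}
We call $\bar x$ a \emph{pointwise asymptotic KKT (pw-AKKT) solution} if
there are $(x^k,u^k,v^k)\in L^\infty([0,T];\R^n\times\R^p\times\R^m)$,
$k\ge1$, such that
\[
\nabla_xL(x^k(\cdot),u^k(\cdot),v^k(\cdot),\cdot)\rightharpoonup0
\]
and, for a.e.\ $t$ and all $j\in J$,
\[
x^k(t)\in B_r(t),\quad x^k(t)\to\bar x(t),\quad v_j^k(t)\ge0,\quad
v_j^k(t)g_j^-(x^k(t),t)\to0 .
\]
\end{definition}

A function $f(x,t)$ is \emph{Carath\'eodory} if it is continuous in $x$
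and measurable in $t$. In that case $f(x(\cdot),\cdot)$ is measurable for
every measurable $x(\cdot)$, by approximation with simple functions. The
functions $\phi,h,g$ are Carath\'eodory. So are their gradients, which are
measurable in $t$ as limits of difference quotients.

The next lemma is a special case of the measurable maximum theorem
\cite[Theorem 18.19]{AB}. For completeness we include the standard proof,
in the manner of Kuratowski and Ryll-Nardzewski \cite{KRN}.

\begin{lemma}\label{Selection}
Let $K\subset\R^n$ be compact, and let $f$ and $q\ge0$ be real
Carath\'eodory functions on $K\times[0,T]$. Suppose that
$Z(t)=\{x\in K: q(x,t)=0\}$ is nonempty for every $t$. Then there is a
measurable function $y$ such that $y(t)$ minimizes $f(\cdot,t)$ over
$Z(t)$ for every $t$.
\end{lemma}

\begin{proof}
For a closed cube $Q$, and with $\min\emptyset=+\infty$, we have
\[
\mu_Q(t):=\min_{x\in Q\cap Z(t)}f(x,t)
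=\sup_{k\ge1}\ \min_{x\in Q\cap K}\,[f(x,t)+kq(x,t)].
\]
Here ``$\ge$'' is clear. If the supremum is finite, a cluster point of
minimizers on the right lies in $Q\cap Z(t)$ and gives ``$\le$''. Each
minimum on the right is an infimum over a fixed countable dense set, so
$\mu_Q$ is measurable.

Start from a closed cube $Q_0\supset K$. Divide $Q_l(t)$ into $2^n$ equal
closed cubes, and let $Q_{l+1}(t)$ be the first of them, in a fixed order,
that contains a minimizer. This is the first $Q$ with
$\mu_Q(t)=\mu_{Q_0}(t)$, so the centre of $Q_l(t)$ is a measurable
function of $t$, by induction on $l$. The centres converge to a point
$y(t)$, which is a minimizer because the set of minimizers is closed.
\end{proof}

\section{A penalty construction of AKKT sequences}\label{Penalty}

In this section we prove that the pw-AKKT conditions are necessary for
optimality. The construction gives somewhat more than the definition
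asks for.

\begin{theorem}\label{Necessity}
Let $\bar x$ be a local optimal solution of (CTP) at which (H1) and (H2)
hold. Then there are measurable functions $x^k,u^k,v^k$, $k\ge1$, such
that
\begin{itemize}
\item[(i)] $x^k(t)\in B_r(t)$ and $x^k(t)\to\bar x(t)$ for a.e.\ $t$;
\item[(ii)] $\|(u^k(t),v^k(t))\|\le k$, $v_j^k(t)\ge0$ and
$v_j^k(t)g_j^-(x^k(t),t)=0$ for a.e.\ $t$ and all $j\in J$;
\item[(iii)] $\nabla_xL(x^k(\cdot),u^k(\cdot),v^k(\cdot),\cdot)\to0$
strongly in $L^1([0,T];\R^n)$.
\end{itemize}
In particular, $\bar x$ is a pw-AKKT solution.
\end{theorem}

\begin{proof}
Replacing $(\phi,h,g)(x,t)$ by $(\phi,h,g)(\bar x(t)+x,t)$, we may assume
that $\bar x=0$. Fix $0<\rho<\min\{r,\delta\}$, with $\delta$ as in
Definition \ref{DefLocal}. Put $K=\{x\in\R^n:\|x\|\le\rho\}$ and
\[
G=(h,g^+),\qquad q=\log\bigl(1+\|G\|^2\bigr),\qquad
w(t)=1+c_\phi(t)/\rho .
\]
Then $Z(t)=\{x\in K:q(x,t)=0\}$ consists of the points of $K$ that satisfy
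the constraints at time $t$, and it contains $0$.

\medskip\noindent
\emph{Step 1: pointwise optimality.} By Lemma \ref{Selection}, choose a
measurable minimizer $y(t)$ of $\phi(\cdot,t)$ over $Z(t)$. Then
$\phi(y(t),t)\le\phi(0,t)$, and both sides are integrable by (H1). Since
$y\in\Omega$ and $\|y(t)\|<\delta$, we also have $P(y)\ge P(0)$. Hence
$\phi(y(t),t)=\phi(0,t)$ a.e. In other words, for a.e.\ $t$,
\begin{equation}\label{Pointwise}
\phi(0,t)\le\phi(z,t)\quad\text{for all } z\in Z(t).
\end{equation}

\medskip\noindent
\emph{Step 2: penalization.} By Lemma \ref{Selection}, now with the zero
function as constraint, choose a measurable minimizer $x^k(t)$ over $K$ of
\[
f_k(x,t)=\phi(x,t)+w(t)\|x\|^2+kq(x,t).
\]
The inequality $f_k(x^k(t),t)\le f_k(0,t)=\phi(0,t)$ and (H1) give
\begin{equation}\label{Key}
w(t)\|x^k(t)\|^2+kq(x^k(t),t)\le\phi(0,t)-\phi(x^k(t),t)
\le c_\phi(t)\|x^k(t)\|.
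\end{equation}
As $q\ge0$, it follows that
\begin{equation}\label{Bound}
w(t)\|x^k(t)\|\le c_\phi(t)<\rho\,w(t),
\end{equation}
so $x^k(t)$ is an interior point of $K$.

Fix $t$ satisfying \eqref{Pointwise}, and let $z\in K$ be a cluster point
of $\{x^k(t)\}$. By \eqref{Key}, $q(x^k(t),t)\le\rho\,c_\phi(t)/k$, so
$z\in Z(t)$. Then \eqref{Key} and \eqref{Pointwise} yield
$w(t)\|z\|^2\le\phi(0,t)-\phi(z,t)\le0$, so $z=0$. Since $K$ is compact,
$x^k(t)\to0$. This proves (i).

\medskip\noindent
\emph{Step 3: the multipliers.} Define the measurable functions
\[
(u^k(t),v^k(t))=\frac{2k\,G(x^k(t),t)}{1+\|G(x^k(t),t)\|^2}.
\]
They satisfy (ii), because $2s\le1+s^2$, $g_j^+\ge0$ and $g_j^+g_j^-=0$.
The function $s\mapsto(s^+)^2$ has derivative $2s^+$, so $q$ is
differentiable in $x$, with
\[
\nabla_xq=\frac{2}{1+\|G\|^2}
\Bigl(\sum_{i=1}^ph_i\nabla_xh_i+\sum_{j=1}^mg_j^+\nabla_xg_j\Bigr).
\]
The gradient of $f_k(\cdot,t)$ vanishes at the interior minimizer
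$x^k(t)$, that is,
\[
\nabla_xL(x^k(t),u^k(t),v^k(t),t)=-2w(t)x^k(t).
\]
The right-hand side tends to zero a.e.\ by (i), and its norm is at most
$2c_\phi(t)$ by \eqref{Bound}. Dominated convergence gives (iii).
\end{proof}

The following example shows what goes wrong without the weight and the
logarithm.

\begin{example}
Take $n=p=T=1$, no inequality constraints, $\phi(x,t)=-t^{-1/2}x$ and
$h(x,t)=b(t)x$, with $b>0$ integrable. The only feasible solution is
$\bar x=0$, and (H1) and (H2) hold. The usual penalty function
$\phi+x^2+kh^2$ has its minimum over $\R$ at
\[
\xi^k(t)=\frac{t^{-1/2}}{2+2kb(t)^2}.
\]
If $b=1$, then $\xi^k(t)>\rho$ for small $t$, so the minimizer over $K$ is
a boundary point with nonzero derivative. If $b(t)=t^{-1/4}$, then
$0<\xi^k(t)\le1/(2k)$, but the associated multiplier
$2kb(t)\xi^k(t)=kt^{-1/4}/(k+t^{1/2})$ is not in $L^\infty$ for any $k$.
\end{example}

\begin{remark}
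In general the functions $x^k$ cannot be taken feasible. For
$\phi(x,t)=x$ and the single constraint $x^2=0$, the only feasible
solution is $0$, and there $\nabla_xL=1$ for every multiplier. The proof
in the arXiv version of \cite{AKKT} does assert feasibility, in its
equation (13), using a formula for the subdifferential of a distance
function that is valid only at points of the set. That step therefore
needs an amendment. The statement of \cite[Theorem 3.3]{AKKT} is not
affected, as the proof above shows.
\end{remark}

\section{AKKT-regularity as a constraint qualification}\label{Regularity}

In this section we deduce the two theorems of \cite{CQ}. What remains is
to unwind the definitions. We do this as in \cite{CQ}, which follows the
pattern of \cite{AMRS,BKMW}, and claim no novelty for it.

Let (H1) and (H2) hold at $\bar x\in\Omega$, and put
\begin{align*}
E&=\{x\in L^\infty([0,T];\R^n):x(t)\in B_r(t)\text{ a.e.}\},\\
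F&=\{\theta\in L^1([0,T];\R^m):\theta(t)\ge0\text{ a.e.}\}.
\end{align*}
For $(x,\theta)\in E\times F$, let $\M(x,\theta)$ be the set of all
$\psi\in L^1([0,T];\R^n)$ for which there is
$(u,v)\in L^\infty([0,T];\R^p\times\R^m)$ with $v\ge0$ such that, for
a.e.\ $t$,
\begin{equation}\label{DefM}
\begin{aligned}
\psi(t)&=\sum_{i=1}^pu_i(t)\nabla_xh_i(x(t),t)
        +\sum_{j=1}^mv_j(t)\nabla_xg_j(x(t),t),\\
\theta_j(t)&=v_j(t)g_j^-(x(t),t),\qquad j\in J.
\end{aligned}
\end{equation}
The weak outer limit
\[
\M^\sharp=\operatorname*{w-lim\,sup}_{(x,\theta)\to(\bar x,0)}\M(x,\theta)
\]
is the set of weak $L^1$ limits of sequences $\psi^k\in\M(x^k,\theta^k)$,
where $(x^k,\theta^k)\in E\times F$ and
$(x^k(t),\theta^k(t))\to(\bar x(t),0)$ a.e. None of these sets depends on
$\phi$.

\begin{definition}[{\cite[Definition 3.1]{CQ}}]
\emph{AKKT-regularity} holds at $\bar x$ if
$\M^\sharp\subset\M(\bar x,0)$.
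\end{definition}

The two sides of this inclusion correspond to the two optimality
conditions.

\begin{lemma}\label{Dictionary}
Put $\bar\psi=-\nabla_x\phi(\bar x(\cdot),\cdot)$. Then $\bar x$ is a KKT
solution if and only if $\bar\psi\in\M(\bar x,0)$, and it is a pw-AKKT
solution if and only if $\bar\psi\in\M^\sharp$.
\end{lemma}

\begin{proof}
The first equivalence holds because $g_j^-=-g_j$ along the feasible
solution $\bar x$.

For the second, consider $x^k\in E$ with $x^k\to\bar x$ a.e., and
$(u^k,v^k)\in L^\infty$ with $v^k\ge0$. Define $\psi^k$ and $\theta^k$ by
\eqref{DefM}. They are integrable by (H2), so $\theta^k\in F$ and
$\psi^k\in\M(x^k,\theta^k)$. Both conditions ask for such a sequence with
$\theta^k\to0$ a.e. In addition, the pw-AKKT condition requires
$\psi^k+\nabla_x\phi(x^k(\cdot),\cdot)\rightharpoonup0$, while
$\bar\psi\in\M^\sharp$ requires
$\psi^k+\nabla_x\phi(\bar x(\cdot),\cdot)\rightharpoonup0$. These are
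equivalent, since
$\nabla_x\phi(x^k(\cdot),\cdot)\to\nabla_x\phi(\bar x(\cdot),\cdot)$ in
$L^1$ by (H1) and dominated convergence.
\end{proof}

We can now prove the main theorem.

\begin{theorem}[{\cite[Theorem 3.1]{CQ}}]\label{Main}
A local optimal solution $\bar x$ of (CTP) at which (H1), (H2) and
AKKT-regularity hold is a KKT solution.
\end{theorem}

\begin{proof}
Theorem \ref{Necessity} and Lemma \ref{Dictionary} give
$\bar\psi\in\M^\sharp\subset\M(\bar x,0)$. By the same lemma, $\bar x$ is
a KKT solution.
\end{proof}

The next theorem says that no weaker condition on the constraints turns
pw-AKKT solutions into KKT solutions.

\begin{theorem}[{\cite[Theorem 3.2]{CQ}}]
Let (H2) hold at $\bar x\in\Omega$. The following are equivalent:
\begin{itemize}
\item[(a)] AKKT-regularity holds at $\bar x$;
\item[(b)] for every $\phi$ satisfying (H1), if $\bar x$ is a pw-AKKT
solution, then it is a KKT solution.
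\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{Dictionary}, (b) says that $\M(\bar x,0)$ contains every
element of $\M^\sharp$ of the form $-\nabla_x\phi(\bar x(\cdot),\cdot)$
with $\phi$ satisfying (H1). Every $\psi\in L^1([0,T];\R^n)$ has this
form: take $\phi(x,t)=-\psi(t)\cdot x$ and $c_\phi(t)=\|\psi(t)\|$. Hence
(b) is equivalent to (a).
\end{proof}

\begin{remark}
By (ii) and (iii) of Theorem \ref{Necessity}, the proof of Theorem
\ref{Main} uses AKKT-regularity only along sequences for which
$\theta^k=0$ and $\psi^k$ converges strongly in $L^1$. The theorem remains
true if regularity is assumed only for those sequences.
\end{remark}

\section{Conclusion}

The constraints of (CTP) do not couple different instants of time, so an
AKKT sequence can be built by minimization in $\R^n$. With the penalty
function used here, the multipliers are bounded by construction. The
single inequality \eqref{Key} keeps the minimizers interior, forces their
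convergence and dominates the gradient of the Lagrangian. This proves that
AKKT-regularity is a constraint qualification, under the original
hypotheses, without variational principles, optimal control theory,
nonsmooth analysis or weak compactness.

\end{document}
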